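# DENSITY-BASED GRAPH ORDERING FOR ALL DENSITY PARAMETERS IN SUBCUBIC TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density-based ordering displays the clusters at every similarity level, but for only one value of the density parameter $\varepsilon$ (minPts). On a graph with $N$ samples, one ordering takes $\Theta(N^2)$ time, so trying every value takes $\Theta(N^3)$. We ask whether the runs can share their work, and show that they can, exactly and on every similarity matrix. Let $\omega$ be the matrix multiplication exponent. Firstly, the OPTICS orderings and HDBSCAN* hierarchies for all $\varepsilon$ can be computed deterministically in $N^{(3+\omega)/2+o(1)}=O(N^{2.686})$ total time. Secondly, the DBGO orderings, whose neighborhoods are directed, can be computed for any $N$ parameter settings in $N^{2+\omega/3+o(1)}=O(N^{2.791})$ total time. The same bound covers their greedy normalized-cut segmentations into at most $N^{0.41}$ blocks. Thirdly, the orderings encode the Boolean max product, a generalization of Boolean matrix multiplication. This places the exponent of all-parameter OPTICS between that of the Boolean max product and the larger of $5/2$ and the exponent of the max-min product.

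## 1 INTRODUCTION

Density-based clustering depends on two choices: how similar two neighbors must be, and how many neighbors make a sample dense. DBSCAN (Ester et al., 1996) fixes both. OPTICS (Ankerst et al., 1999) and HDBSCAN* (Campello et al., 2013) remove the first choice by treating all similarity levels in one run. Anonymous (n.d.) builds a graph clustering method on this idea. An OPTICS-type search, DBGO, permutes the weight matrix, and a greedy procedure, BDSL, cuts the permuted matrix into diagonal blocks.

The second choice remains, and it is usually made by rerunning the search. Sharing work between the runs is difficult for three reasons. 1) Increasing $\varepsilon$ by one can change a quadratic number of reachability-scores. 2) The search is adaptive, so different runs soon visit different samples. 3) The ratio threshold of DBGO makes neighborhoods asymmetric, so undirected spanning trees no longer describe the search.

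The closest earlier work is Araujo Neto et al. (2017), who compute the HDBSCAN* hierarchies for a range of $\varepsilon$ from one relative neighborhood graph. This is effective for short ranges, but for the full range that graph is complete. The same family of clusterings forms the connected components of the degree-Rips bifiltration (Lesnick & Wright, 2015). Luo et al. (2024) compute the zero-dimensional Betti tables of a bifiltered graph in time nearly linear in its size. However, the degree-Rips graph can have cubic size, since one edge can have linearly many minimal grades. Faster algorithms for a single $\varepsilon$ use low-dimensional geometry or approximation (de Berg et al., 2017; Gan & Tao, 2018). To our knowledge, no worst-case bound $O(N^{3-\gamma})$ with $\gamma>0$ was known for all $\varepsilon$ on general inputs, either for the hierarchies or for the orderings.

In this paper, we give such bounds for both. The average time per ordering is thus polynomially smaller than the time needed to read the matrix. The hierarchies follow from a short reduction to matrix products. The main difficulty is the exact OPTICS ordering, in which a sparse sample is output by whichever nearby cluster reaches it first. We locate that cluster using a quantity that is monotone in $\varepsilon$: the level at which a sample's cluster reaches a prescribed size. For DBGO, we instead advance all searches together and answer their neighbor queries in batches. We also show that any subcubic method must itself multiply Boolean matrices in subcubic time. The results are asymptotic, and we report no experiments.

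## 2 REVIEW OF GRAPH ORDERING AND MATRIX PRODUCTS

### 2.1 Graph Ordering and Partition

Let $\mathbf W\in\mathbb R^{N\times N}$ be symmetric, with zero diagonal and positive entries elsewhere. Let $L_i$ list the samples $j\ne i$ by decreasing $w_{ij}$, with ties broken by index. For $1\le\varepsilon\le N-1$, the **core-weight** $c_\varepsilon(i)$ is the weight of the $\varepsilon$th entry of $L_i$. For $0<\delta<1$, the neighborhood $N_\delta(i)$ is the shortest prefix of $L_i$ carrying more than a $\delta$ fraction of the row sum. We let $N_1(i)$ be the whole list. A sample is **core** if $|N_\delta(i)|\ge\varepsilon$.

In DBGO, each processed core sample $i$ **offers** the score

$$\sigma_{ij}=\min(c_\varepsilon(i),w_{ij})$$

to every unprocessed $j\in N_\delta(i)$. The search processes a sample with the largest offer and records that offer as its score. If there is no offer, it processes the unprocessed core sample of least index. Samples that are never reached are appended at the end. The case $\delta=1$ is OPTICS with unbounded radius, written in terms of similarities.

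These rules do not specify how to choose between equal offers. An ordering is **valid** if some way of breaking ties produces it. Our algorithms return valid orderings with their scores. Our hardness result holds for all valid orderings.

BDSL starts from one interval containing the whole ordering and performs $K-1$ splits. Each split is chosen to maximize the resulting sum, over the intervals $I$, of

$$f(I)=\frac{\sum_{i,j\in I}w_{ij}}{\sum_{i\in I}\sum_{j=1}^N w_{ij}}.$$

### 2.2 Matrix Products

We count comparisons and arithmetic operations at unit cost. Two $N\times N$ matrices can be multiplied in $N^{\omega+o(1)}$ time, where $\omega<2.372$ (Alman et al., 2025). A recent preprint gives $\omega\le9/4$ (OpenAI, 2026).

The **max-min product** of real matrices $\mathbf Y,\mathbf Z$ has entries $\max_j\min(Y_{ij},Z_{jk})$. Negating all entries gives the min-max product. Let $M(N)\ge N^2$ be the time needed to compute either one. Duan & Pettie (2009) give a deterministic algorithm with

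$$M(N)\le N^{(3+\omega)/2+o(1)}.\tag{1}$$

We use this product as a black box, so refinements such as that of Uznański (2026) can be substituted.

The **Boolean max product** is the special case $\max\{Z_{jk}:Y_{ij}=1\}$, where $\mathbf Y$ is Boolean. It contains Boolean matrix multiplication and the maximum witness problem. Up to sign, it is the Boolean min-plus product used for node-weighted shortest paths (Abboud et al., 2025). Its standard running time is also (1).

## 3 ORDERING ALGORITHMS

### 3.1 Density Hierarchies

The HDBSCAN* hierarchy is represented by a maximum spanning tree for the mutual weights

$$m_\varepsilon(i,j)=\min(c_\varepsilon(i),c_\varepsilon(j),w_{ij}).$$

Borůvka's algorithm is a standard way to find one such tree (McInnes & Healy, 2017). Each of its rounds can be carried out for all $\varepsilon$ with $O(\log N)$ max-min products.

**Theorem 3.1.** Maximum spanning trees for all the weights $m_1,\dots,m_{N-1}$ can be computed in $O(M(N)\log^2N)$ time. This remains true if the vectors $c_\varepsilon$ are replaced by arbitrary given vectors.

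The proof is in Appendix A.1. We now fix $\varepsilon$ and omit it from the notation where possible.

Run Prim's algorithm on the tree, starting from sample 1. This takes $O(N\log N)$ time and gives the **Prim order** $p_1,\dots,p_N$. Write $\mathrm{pos}(p_t)=t$. Let $r_t$ be the weight of the edge that attaches $p_{t+1}$, and put $r_N=0$.

For $i\neq x$, let $\beta(i,x)$ be the largest $\sigma$ such that a path with all mutual weights at least $\sigma$ joins $i$ to $x$. Put $\beta(i,i)=c(i)$, so that $\beta(i,x)\le c(i)$ always. The following standard identities are verified in Appendix A.1:

$$r_t=\max_{a\le t<b}m(p_a,p_b)\quad(t<N),\qquad \beta(p_a,p_b)=\min_{a\le t<b}r_t\quad(a<b).\tag{2}$$

Given $\sigma>0$, cut the Prim order after each position $t$ with $r_t<\sigma$. The piece containing $i$ ends at position

$$e(i,\sigma)=\min\{t\ge\mathrm{pos}(i):r_t<\sigma\}.$$

If $\sigma\le c(i)$, this piece is the **cluster** $C(i,\sigma)=\{x:\beta(i,x)\ge\sigma\}$. Raising $\sigma$ only adds cuts, so any two clusters are nested or disjoint. More precisely,

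$$i'\in C(i,\sigma),\quad\sigma\le\sigma'\le c(i')\quad\Longrightarrow\quad C(i',\sigma')\subseteq C(i',\sigma)=C(i,\sigma).\tag{3}$$

A range-minimum tree on $(r_t)$ returns $\beta(i,x)$, $e(i,\sigma)$ and both ends of a cluster in $O(\log N)$ time. The clusters at level $\sigma$ are the DBSCAN clusters without their border points, which gives the following consequence.

**Corollary 3.1.1.** After $N^{(3+\omega)/2+o(1)}$ preprocessing time, a table of size $O(N^2)$ returns the DBSCAN clustering of the core samples, for any similarity level and any $\varepsilon$, in $O(N)$ time.

### 3.2 Exact OPTICS Orderings

The Prim order need not be a valid OPTICS ordering. The offer $\sigma_{ij}$ ignores $c(j)$, so OPTICS may process a sparse sample $j$ long before Prim's algorithm reaches it. The next definition identifies the offer responsible.

**Definition 3.1 (First source).** A sample $i\ne j$ is a first source of $j$ if it minimizes $e(i,\sigma_{ij})$ and, subject to this, maximizes $\sigma_{ij}$. We denote these two optimal values by $e_j$ and $\sigma_j$.

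**Lemma 3.2.** The following procedure gives a valid OPTICS ordering with its scores. Output $p_1$. Then, in stage $t=1,\dots,N-1$:

1) output the samples $j$ with $e_j=t<\mathrm{pos}(j)$ in order of decreasing $\sigma_j$, each with score $\sigma_j$;

2) output $p_{t+1}$ with score $r_t$, unless it has already been output.

The proof is in Appendix A.2. It remains to find a first source for every pair $(j,\varepsilon)$ without examining all triples $(i,j,\varepsilon)$.

Let $\rho_s(i)$ be the $2^s$th largest of the $N$ numbers $\beta(i,\cdot)$, and let it be $0$ if $2^s>N$. This is the level at which the cluster of $i$ reaches size $2^s$. Core-weights do not increase with $\varepsilon$. Consequently,

$$c(i),\quad\beta(i,x),\quad\rho_s(i)\qquad\text{are nonincreasing in }\varepsilon.\tag{4}$$

Call $i$ **$s$-eligible** if $\rho_s(i)>\rho_{s+1}(i)$. In that case

$$D_s(i)=\{x:\beta(i,x)>\rho_{s+1}(i)\}$$

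is a cluster whose size lies in $[2^s,2^{s+1})$. Its **pivot** is its $2^s$th sample in Prim order.

Finally, write $L_j=(i_1,\dots,i_{N-1})$, with weights $y_1\ge\dots\ge y_{N-1}$. The **checkpoints** of this list are the multiples of $\lceil\sqrt N\rceil$ and the last index. A **witness** for a sample $x$ at checkpoint $z$ is a sample $i_q$ with $q\le z$ and $\beta(i_q,x)\ge y_z$.

**Algorithm 1** First source of $j$ for parameter $\varepsilon$.

1. Among the samples $i\neq j$ with $w_{ij}\ge c(i)$, take as a candidate one that lexicographically minimizes $(e(i,c(i)),-c(i))$, if there is one.
2. For $s=0,\dots,\lfloor\log_2N\rfloor$, do the following. Skip this $s$ if a required object does not exist.
   - (a) Find the earliest $s$-eligible $i\ne j$ in Prim order with $w_{ij}>\rho_{s+1}(i)$. Let $x$ be the pivot of $D_s(i)$.
   - (b) Find the first checkpoint $z$ of $L_j$ that has a witness for $x$.
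   - (c) Add one such witness to the candidates. Also add the entries of $L_j$ after the previous checkpoint and up to $z$.
3. Return the best candidate under the criterion of Definition 3.1.

By (4), Step 1 for all $(j,\varepsilon)$ amounts to one matrix product, as does Step 2(a) for each $s$. Also by (4), one sorted list per checkpoint answers the witness queries for all $\varepsilon$.

**Theorem 3.3.** Valid OPTICS orderings and their scores, for all $\varepsilon=1,\dots,N-1$, can be computed deterministically in time

$$O\big(M(N)\log^2N+N^{5/2}\log^3N\big)\le N^{(3+\omega)/2+o(1)}.$$

The proof is in Appendix A.3.

### 3.3 Orderings with a Ratio Threshold

For $\delta<1$, we simulate the searches directly. Let $\mathrm{first}(i,X)$ be the first entry of $L_i$ that belongs to the set $X$, if there is one. A **set operation** is an insertion, a deletion or a query $\mathrm{first}(i,X)$.

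Let $U$ be the set of unprocessed samples. When a core sample $i$ is processed, it enters a max-heap $H$ with key $c(i)$. It later moves to a set $A$, once its first $\varepsilon$ neighbors are known to be processed.

**Algorithm 2** DBGO by set operations. Repeat while $U\ne\emptyset$.

1. If $H$ and $A$ are empty, process the core sample of least index in $U$ and begin the next iteration. If there is no such sample, append $U$ and stop.
2. Let $i$ be the top of $H$, with value $c(i)$. Let $(a,b)$ be a heaviest pair in $A\times U$, with value $w_{ab}$. A missing value counts as $-\infty$.
3. If $c(i)\ge w_{ab}$, let $j=\mathrm{first}(i,U)$. If $j$ is among the first $\varepsilon$ entries of $L_i$, process it with score $c(i)$. Otherwise move $i$ from $H$ to $A$.
4. If instead $c(i)<w_{ab}$, let $j=\mathrm{first}(a,U)$. If $j\in N_\delta(a)$, process it with score $w_{aj}$. Otherwise delete $a$ from $A$.

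We maintain the heaviest pair with the nearest-neighbor paths of Eppstein (1995).

**Lemma 3.4.** Algorithm 2 produces a valid DBGO ordering. Given the lists $L_i$ and the sizes $|N_\delta(i)|$, it can be implemented with $O(N\log^2N)$ set operations on four sets and $O(N\log^3N)$ further time.

**Lemma 3.5.** Suppose that $N$ processes each perform $O(N\log^2N)$ set operations, chosen adaptively, on four initially empty subsets of the samples. Then all these operations can be served in $N^{2+\omega/3+o(1)}$ total time.

Both lemmas are proved in Appendix A.4. Sorting the rows and searching their prefix sums gives the lists and all required neighborhood sizes in $O(N^2\log N)$ time. We therefore obtain the following theorem.

**Theorem 3.6.** For any $N$ given pairs $(\delta,\varepsilon)$, valid DBGO orderings and their scores can be computed deterministically in $N^{2+\omega/3+o(1)}$ total time.

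### 3.4 Block-Diagonal Partition of All Orderings

Permuting $\mathbf W$ and forming its prefix sums for each ordering would restore the cubic cost. This can also be avoided, by the blocking idea that Matoušek (1991) used for dominance counting.

**Theorem 3.7.** BDSL with $K$ blocks can be run on any $N$ given orderings in $N^{(3+\omega)/2+o(1)}+KN^{\omega+o(1)}$ total time. Hence, for $K\le N^{2-2\omega/3}$, the complete DBGO-BDSL method can be run for $N$ parameter settings in $N^{2+\omega/3+o(1)}$ time.

The proof is in Appendix A.5.

## 4 HARDNESS RESULTS AND COMPARISON

### 4.1 Orderings Encode Matrix Products

The core-weights are order statistics of a single matrix, which might suggest that the whole family of orderings is easy to update. However, the relative order of the core-weights can change arbitrarily from one $\varepsilon$ to the next.

**Theorem 4.1.** Fix any $\delta\in(0,1]$. With $O(n^2\log n)$ additional time, an $n\times n$ Boolean max product reduces to computing valid DBGO orderings for this $\delta$ and all $\varepsilon$ on one graph. The graph has $O(n)$ samples and weights in $[1,2]$. Only the permutations are needed, not the scores. The same holds with the trees of Theorem 3.1 in place of the orderings.

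For OPTICS and the trees, only comparisons between weights matter. The matrix $\mathbf I+\mathbf W/(2N)$ is diagonally dominant, so it is the Gram matrix of unit vectors in $\mathbb R^N$. Thus these two hardness results also hold for high-dimensional data under Euclidean or angular distance.

If arbitrary density estimates are allowed, the reduction and the algorithm match.

**Theorem 4.2.** Computing the trees of Theorem 3.1 for arbitrary given vectors $c_\varepsilon$ is equivalent to the max-min product, up to a constant factor in the size and an $O(\log^2N)$ factor in the time.

Both proofs are in Appendix A.6.

### 4.2 Comparison of the Bounds

Table 1: Exponents of the total running time, omitting $o(1)$ terms.

| Task | Separate runs | This paper | $\omega<2.372$ | $\omega\le9/4$ |
|---|---|---|---|---|
| HDBSCAN*, all $\varepsilon$ | 3 | $(3+\omega)/2$ | 2.686 | 2.625 |
| OPTICS, all $\varepsilon$ | 3 | $(3+\omega)/2$ | 2.686 | 2.625 |
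| DBGO, any $N$ settings | 3 | $2+\omega/3$ | 2.791 | 2.75 |
| DBGO-BDSL, any $N$ settings, $K\le N^{0.41}$ | 3 | $2+\omega/3$ | 2.791 | 2.75 |

By Theorem 4.1, any exponent achieved in the first three rows is also achieved for the Boolean max product, and hence for Boolean matrix multiplication. This is a reduction, not an unconditional lower bound. It does show that avoiding fast matrix multiplication here would require avoiding it for Boolean matrices as well.

## 5 CONCLUSIONS

The density parameter of a graph ordering can be searched exhaustively and exactly in subcubic time, with no assumption on the similarities. For OPTICS and HDBSCAN*, the cost equals the standard cost of a matrix product that they necessarily compute. Two gaps remain. We do not know whether DBGO with $\delta<1$ can reach the exponent $(3+\omega)/2$. We also do not know whether the equivalence of Theorem 4.2 holds when the densities are restricted to core-weights.

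## REFERENCES

Amir Abboud, Nick Fischer, Ce Jin, Virginia Vassilevska Williams, and Zoe Xi. All-pairs shortest paths with few weights per node. arXiv:2506.20017, 2025.

Josh Alman, Ran Duan, Virginia Vassilevska Williams, Yinzhan Xu, Zixuan Xu, and Renfei Zhou. More asymmetry yields faster matrix multiplication. In *SODA*, 2025.

Mihael Ankerst, Markus M. Breunig, Hans-Peter Kriegel, and Jörg Sander. OPTICS: Ordering points to identify the clustering structure. In *SIGMOD*, 1999.

Anonymous. Clustering structure identification with ordering graph. Manuscript under double-blind review, n.d.

Antonio Cavalcante Araujo Neto, Jörg Sander, Ricardo J. G. B. Campello, and Mario A. Nascimento. Efficient computation of multiple density-based clustering hierarchies. arXiv:1709.04545, 2017.

Ricardo J. G. B. Campello, Davoud Moulavi, and Jörg Sander. Density-based clustering based on hierarchical density estimates. In *PAKDD*, 2013.

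Mark de Berg, Ade Gunawan, and Marcel Roeloffzen. Faster DB-scan and HDB-scan in low-dimensional Euclidean spaces. arXiv:1702.08607, 2017.

Ran Duan and Seth Pettie. Fast algorithms for (max, min)-matrix multiplication and bottleneck shortest paths. In *SODA*, 2009.

David Eppstein. Dynamic Euclidean minimum spanning trees and extrema of binary functions. *Discrete & Computational Geometry*, 13:111–122, 1995.

Martin Ester, Hans-Peter Kriegel, Jörg Sander, and Xiaowei Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. In *KDD*, 1996.

Junhao Gan and Yufei Tao. Fast Euclidean OPTICS with bounded precision in low dimensional space. In *SIGMOD*, 2018.

Michael Lesnick and Matthew Wright. Interactive visualization of 2-D persistence modules. arXiv:1512.00180, 2015.

Yuan Luo, Dmitriy Morozov, and Luis Scoccola. Computing Betti tables and minimal presentations of zero-dimensional persistent homology. arXiv:2410.22242, 2024.

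Jiří Matoušek. Computing dominances in $E^n$. *Information Processing Letters*, 38:277–278, 1991.

Leland McInnes and John Healy. Accelerated hierarchical density clustering. arXiv:1705.07321, 2017.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

Przemysław Uznański. Faster min max matrix multiplication. arXiv:2612.21213, 2026.

## A APPENDIX

### A.1 Proof of Theorem 3.1 and Identities (2)

For each $\varepsilon$, we keep a forest contained in some maximum spanning tree. Initially it has no edges. In one round, each component selects a heaviest edge leaving it.

*A round is correct, even with ties.* Direct each selected edge away from the component that selected it. Every connected piece of the resulting digraph on components has exactly one cycle. Delete one arc of each cycle, leaving trees directed towards their roots, and add the remaining edges in order of distance from the root. When the edge of a component $Q$ is added, no edge of the current forest leaves $Q$. The cut property therefore keeps the forest inside a maximum spanning tree. Each round at least halves the number of components.

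*A round takes $O(\log N)$ products.* We use the standard device of separating components by the bits of their labels. For each $\varepsilon$, label the components by distinct strings of $\lceil\log_2N\rceil$ bits. For a bit position $b$ and a value $z\in\{0,1\}$, put

$$Z^{b,z}_{j\varepsilon}=\begin{cases}c_\varepsilon(j)&\text{if bit $b$ of the label of $j$ for $\varepsilon$ equals $z$},\\-\infty&\text{otherwise.}\end{cases}$$

Compute the max-min product of $\mathbf W$ with each $\mathbf Z^{b,z}$. A sample $j$ lies outside the component of $i$ exactly when their labels differ in some bit. For each $(i,\varepsilon)$, take the maximum over those products in which $z$ differs from bit $b$ of the label of $i$. This maximizes $\min(w_{ij},c_\varepsilon(j))$ over all $j$ outside the component. The same $j$ maximizes $m_\varepsilon(i,j)$.

To recover $j$, replace $w_{ij}$ and $c_\varepsilon(j)$ beforehand by the lexicographic ranks of the pairs $(w_{ij},j)$ and $(c_\varepsilon(j),j)$. Each finite entry of a product then identifies its inner index. Maximizing over the samples $i$ of each component completes the round. There are $O(\log N)$ rounds, which proves the theorem.

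*Identities (2).* A maximum spanning tree contains a heaviest edge across every cut. This gives the first identity.

A path from $p_a$ to $p_b$ crosses the cut after each position $t\in[a,b)$, so $\beta(p_a,p_b)\le\sigma:=\min_{a\le t<b}r_t$. Conversely, let $a'\le a$ be least such that $r_t\ge\sigma$ for all $t\in[a',b)$. Each of $p_{a'+1},\dots,p_b$ is attached to an earlier sample by an edge of weight at least $\sigma$. That sample cannot precede $p_{a'}$, because either $a'=1$ or $r_{a'-1}<\sigma$. Thus $p_{a'},\dots,p_b$ are connected at level $\sigma$. ∎

### A.2 Proof of Lemma 3.2

For $t<\mathrm{pos}(j)$, let $\kappa_t(j)=\max_{a\le t}\sigma_{p_aj}$. Suppose also that $e_j\ge t$. Then a sample $i\ne j$ satisfies $e(i,\sigma_{ij})=t$ exactly when $\mathrm{pos}(i)\le t$ and $\sigma_{ij}>r_t$. Hence

$$e_j=t\iff\kappa_t(j)>r_t,\qquad\text{and in that case }\sigma_j=\kappa_t(j).\tag{5}$$

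Call $j$ *early* if $e_j<\mathrm{pos}(j)$. Let $i$ be a first source of an early sample $j$. The edge $ij$ crosses the cut after position $e_j$, so (2) gives

$$\min(\sigma_j,c(j))=m(i,j)\le r_{e_j}<\sigma_j.$$

Therefore $m(i,j)=c(j)$. The same edge crosses every later cut before $\mathrm{pos}(j)$, and so

$$c(j)\le r_t\qquad\text{for }e_j\le t<\mathrm{pos}(j).\tag{6}$$

We now use induction on the stage $t$. At its start, each unprocessed $j$ has $\mathrm{pos}(j)>t$ and $e_j\ge t$. Throughout part 1), every processed sample is one of $p_1,\dots,p_t$ or an early sample $j'$ with $e_{j'}\le t<\mathrm{pos}(j')$. By (6), samples of the second kind offer at most $r_t$.

By (5), the unprocessed samples with an offer above $r_t$ are therefore exactly those with $e_j=t$, and their best offers are $\sigma_j$. So part 1) follows the OPTICS rule. After it, all remaining offers are at most $r_t$. If $p_{t+1}$ is still unprocessed, its tree edge gives it an offer of at least $r_t$. So part 2) follows the rule too. ∎

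### A.3 Proof of Theorem 3.3

By Theorem 3.1 and Lemma 3.2, it suffices to prove that Algorithm 1 is correct and can be run for all $(j,\varepsilon)$ in the stated time.

**Correctness.** Let $i^*$ be a first source of $j$. Put $\sigma^*=\sigma_{i^*j}$ and $C^*=C(i^*,\sigma^*)$. We show that some candidate is a first source.

**Case 1:** $w_{i^*j}\ge c(i^*)$. Every sample considered in Step 1 has $\sigma_{ij}=c(i)$. Thus Step 1 optimizes the criterion of Definition 3.1 over a set containing $i^*$, and its candidate is a first source.

**Case 2:** $w_{i^*j}<c(i^*)$, so that $\sigma^*=w_{i^*j}$. Since $0<\sigma^*\le\rho_0(i^*)$, there is an $s\le\lfloor\log_2N\rfloor$ with

$$\rho_{s+1}(i^*)<\sigma^*\le\rho_s(i^*).$$

Then $i^*$ qualifies in Step 2(a). Moreover, $|C^*|\ge2^s$ and $C^*\subseteq D_s(i^*)$.

For any $s$-eligible $i$, the set $D_s(i)$ is the largest cluster that contains $i$ and has fewer than $2^{s+1}$ samples. Since clusters are nested or disjoint, any two sets $D_s(i)$ are equal or disjoint.

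Let $i$ be the sample found in Step 2(a). Both $w_{ij}$ and $c(i)\ge\rho_s(i)$ exceed $\rho_{s+1}(i)$, so $C(i,\sigma_{ij})\subseteq D_s(i)$. Suppose that $D_s(i)\ne D_s(i^*)$. As $i$ precedes $i^*$, the interval $D_s(i)$ then lies entirely before $D_s(i^*)$. This gives $e(i,\sigma_{ij})<e(i^*,\sigma^*)$, a contradiction. Hence $D_s(i)=D_s(i^*)$.

In an interval of length less than $2^{s+1}$, every subinterval of length at least $2^s$ contains the $2^s$th element. Thus the pivot $x$ lies in $C^*$.

Write $i^*=i_{q^*}$ in the list $L_j$. Then $\beta(i^*,x)\ge\sigma^*=y_{q^*}$, so $i^*$ is a witness at every checkpoint from $q^*$ onwards. In particular, Step 2(b) finds a checkpoint $z$.

- If $z\ge q^*$, any earlier checkpoint has no witness and so lies before $q^*$. Step 2(c) therefore adds $i^*$.
- If $z<q^*$, let $i'$ be the added witness. We have $w_{i'j}\ge y_z\ge\sigma^*$ and $c(i')\ge\beta(i',x)\ge y_z\ge\sigma^*$. Thus $\sigma_{i'j}\ge\sigma^*$ and $i'\in C(x,\sigma^*)=C^*$. By (3), $C(i',\sigma_{i'j})\subseteq C^*$. This cluster ends no later than $C^*$ and the offer is no smaller, so $i'$ is also a first source.

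**Running time.** Each $\rho_s(i)$ is $0$, $c(i)$ or one of the values $r_t$. Binary search on these values, using cluster sizes, finds all of them for all $\varepsilon$ in $O(N^2\log^3N)$ time.

*Steps 1 and 2(a).* Consider either Step 1 or Step 2(a) for a fixed $s$. By (4), the condition on $w_{ij}$ has the form $\varepsilon\ge\tau_{ji}$. We find the integer $\tau_{ji}$ by binary search, and set it to $\infty$ if $i=j$ or the condition never holds.

The order of preference among the samples $i$ depends on $\varepsilon$ but not on $j$. Encode it by distinct ranks $\pi_\varepsilon(i)\in\{1,\dots,N\}$. In Step 2(a), give rank $\infty$ to samples that are not $s$-eligible. One min-max product computes, for all $(j,\varepsilon)$,

$$\min_i\ \max\big((N+1)\tau_{ji},\ (N+1)\varepsilon+\pi_\varepsilon(i)\big).$$

The term of a qualifying sample equals $(N+1)\varepsilon+\pi_\varepsilon(i)$. Every other term is at least $(N+1)(\varepsilon+1)$. So the product identifies the preferred qualifying sample, or shows that there is none. These steps use $O(\log N)$ products in total.

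*Step 2(b).* Fix $j$ and a checkpoint $z$, and put $y=y_z$. Sort all samples $i$ lexicographically by the sequences

$$\big(e_1(i,y),\,e_2(i,y),\,\dots,\,e_{N-1}(i,y)\big),$$

where the subscript is $\varepsilon$. The sequences are not written out. By (2), two distinct samples $i,i'$ agree in coordinate $\varepsilon$ exactly when $\beta_\varepsilon(i,i')\ge y$. By (4), the coordinates in which they agree form an initial segment. A comparison therefore takes $O(\log^2N)$ time by binary search, and the sort takes $O(N\log^3N)$.

Samples that agree in coordinate $\varepsilon$ agree in all earlier coordinates, so they are consecutive in the sorted list. Mark $i_1,\dots,i_z$. For each sample, record the nearest marked sample strictly to its left and strictly to its right. For every $\varepsilon$ and $x$, if a witness exists, then one is found among these two marked samples and $x$ itself.

Each of the $O(N\log N)$ pairs $(\varepsilon,s)$ is thus tested at this checkpoint in $O(\log N)$ time. There are $O(N^{3/2})$ pairs $(j,z)$, so the total is $O(N^{5/2}\log^3N)$.

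*Step 3.* Each pair $(j,\varepsilon)$ has $O(\sqrt N\log N)$ candidates, and each is evaluated in $O(\log N)$ time. Finally, applying Lemma 3.2 takes $O(N\log N)$ time per $\varepsilon$. ∎

### A.4 Proofs of Lemmas 3.4 and 3.5

**Proof of Lemma 3.4.** A sample $a\in A$ has none of its first $\varepsilon$ neighbors in $U$, so its remaining offers equal the corresponding weights $w_{aj}$. A sample deleted from $A$ has no remaining offers, because its neighborhood is a prefix of its list. A sample $i\in H$ offers at most $c(i)$.

The larger value in Step 2 is therefore an upper bound on all offers. Whenever Step 3 or Step 4 processes a sample, that sample has an offer equal to this bound. In Step 3, this uses the fact that the first $\varepsilon$ neighbors of a core sample belong to its neighborhood. So the ordering is valid. Each sample is processed, moved and deleted at most once, so there are $O(N)$ iterations.

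It remains to maintain a heaviest pair in $A\times U$. We give a version of Eppstein's construction in full, to verify that four sets suffice. Regard members of $A$ as red points and members of $U$ as blue points. The two copies of a sample are different points and are never present together. There are at most $2N$ insertions and $2N$ deletions. Points currently present are called *live*.

*Building arcs for a set $S$ of live points.* Start at an unmarked point of $S$. Mark the current point $x$ and find its heaviest unmarked partner of the other color. Search among all live points if $x\in S$, and within $S$ otherwise. If a partner $y$ exists, draw the arc $x\to y$ and move to $y$. If not, restart at an unmarked point of $S$, or stop if there is none. Finally remove all marks.

Each visited point outside $S$ directly follows a point of $S$, so at most $2|S|$ points are visited. The procedure takes $O(|S|)$ set operations on four sets: the unmarked live points of each color, and the unmarked points of $S$ of each color. The last two sets are empty when it ends.

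Every point receives at most one arc. Consider a live red-blue pair with an endpoint in $S$. Whichever endpoint is marked first has the other available as a partner, so it gets an outgoing arc at least as heavy as the pair.

*Updates.* We keep groups of *tickets*, where each ticket names a point. To *refresh* $x$, create a group with one ticket naming $x$, and merge groups of equal size as in a binary counter. Discard the arcs of the merged groups, and build arcs for the live points named in the resulting group.

An inserted point is refreshed. When a point is deleted, we list the live tails of all arcs into it and refresh each of them.

These rules preserve the following invariant: for every live red-blue pair $\{x,y\}$, some group naming $x$ or $y$ has an arc with tail in $\{x,y\}$, a live head, and weight at least $w_{xy}$. Indeed, a newly built group provides such an arc for every live pair with a named endpoint, so merging loses nothing. A deletion affects a surviving pair only by removing the head of its arc, and then the tail is refreshed. Hence the heaviest arc with two live ends is a heaviest pair. We keep these arcs in a heap.

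*Cost.* With $R$ tickets there are at most $1+\log_2R$ groups, and each has at most one arc into a given point. So $R\le2N+2N(1+\log_2R)$, which gives $R=O(N\log N)$. A ticket's group at least doubles between successive builds. The builds therefore use $O(R\log R)=O(N\log^2N)$ set operations, and the heaps take $O(N\log^3N)$ time. ∎

**Proof of Lemma 3.5.** Let $h=\lceil N^{1-\omega/3}\rceil$ and $\ell=\lceil N/h\rceil$. Divide each list $L_i$ into $h$ consecutive blocks of length at most $\ell$. Let $B^t_{ij}=1$ if $j$ lies in block $t$ of $L_i$, and $B^t_{ij}=0$ otherwise.

Run the processes in phases. In each phase, every unfinished process performs its next $\ell$ operations. At the start of a phase, form the $N\times4N$ matrix $\mathbf X$ whose columns are the indicator vectors of all the sets. Compute $\mathbf B^t\mathbf X$ for $t=1,\dots,h$. This counts the members of every set in every block of every list.

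To answer $\mathrm{first}(i,X)$, copy the $h$ counts for $i$ and $X$. Correct them for the at most $\ell$ changes made to $X$ during the phase. Each correction takes constant time, using a table of list positions. Then scan the first block with a positive count. The query takes $O(h+\ell)$ time.

There are $O(h\log^2N)$ phases. The total time is therefore

$$\big(h^2N^\omega+N^2h+N^3/h\big)N^{o(1)}=N^{2+\omega/3+o(1)}.\qquad∎$$

### A.5 Proof of Theorem 3.7

For one ordering, let $R(v,t)$ be the total weight from sample $v$ to the first $t$ samples. Let $P(v)$ be the total weight from $v$ to the samples preceding it. Given one value of $t$ for each ordering, we can multiply $\mathbf W$ by the matrix of prefix indicator vectors. This single product gives $R(v,t)$ for all samples and all orderings.

Put $g=\lceil N^{(3-\omega)/2}\rceil$, and compute $R(\cdot,t)$ for every multiple $t$ of $\lceil N/g\rceil$. Each $P(v)$ is one of these values plus $O(N/g)$ individual weights. So all values $P(v)$, for all orderings, take time

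$$gN^{\omega+o(1)}+O(N^3/g)=N^{(3+\omega)/2+o(1)}.$$

Now identify samples with their positions, and consider splitting a current interval $(a,b]$ at $t$. The two numerators of $f$ are

$$\sum_{i,j\in(a,t]}w_{ij}=2\sum_{v\in(a,t]}\big(P(v)-R(v,a)\big),\qquad\sum_{i,j\in(t,b]}w_{ij}=2\sum_{v\in(t,b]}\big(R(v,b)-P(v)\big).$$

The denominators are sums of row sums. If $R$ is known at the current boundaries, running sums therefore evaluate all splits of all current intervals in $O(N)$ time per ordering. Each round creates one boundary per ordering, and one further product gives $R$ at these boundaries. There are $K-1$ rounds.

The final assertion follows from Theorem 3.6, since $(3+\omega)/2\le2+\omega/3$. ∎

### A.6 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** We must compute $P_{bk}=\max\{Z_{ak}:Y_{ba}=1\}$. After sorting, we may assume that each column of $\mathbf Z$ is a permutation of $1,\dots,n$. We take an empty maximum to be $0$.

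Put $q=2n$ and $\mathbf Y'=\mathrm{diag}(\mathbf Y,\mathbf I_n)$. For $a,t,k\le n$, put

$$Z'_{ak}=2Z_{ak},\qquad Z'_{n+t,k}=2t-1.$$

The added odd values will serve as a ruler.

*The graph.* Sample 1 is a root $o$. We also take samples $u_a,v_a,f_a$ for $a\le q$, samples $d_1,\dots,d_n$, and samples $g_1,\dots,g_{q+n+1}$. This makes $10n+2$ samples. Add further samples until $\delta(N-1)/2\ge10n+2$.

Let $\Lambda=nq+1$. We give each pair a *level* $\lambda\in[0,\Lambda]$ and the weight $1+\lambda/\Lambda$, as follows.

- Each pair $ou_a$ has level $\Lambda$.
- The pair $u_av_b$ has level $\Lambda$ if $Y'_{ba}=1$. Otherwise, $u_af_b$ has level $\Lambda$.
- Each $g$-sample is joined at level $\Lambda$ to $o$ and to every $v_b$.
- The pair $u_ad_k$ has level $\lambda_{ak}=(n-k)q+Z'_{ak}$.
- All other pairs have level $0$.

Each $u_a$ has exactly $q+1$ neighbors at level $\Lambda$. They are followed in its list by $d_1,\dots,d_n$, in this order.

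Take $\varepsilon=q+1+k$, where $1\le k\le n$. The core-weight of $u_a$ then has level $\lambda_{ak}$. The core-weights of $o$ and of each $v_b$ have level $\Lambda$. Every other sample has at most $q+1$ neighbors of positive level, so its core-weight has level $0$.

Since the weights lie in $[1,2]$, each neighborhood has at least $\delta(N-1)/2$ samples. Hence every sample is core, and every neighborhood contains all neighbors of positive level.

*The ordering.* The search starts at $o$, which offers level $\Lambda$ to all $u$-samples and $g$-samples. These make only lower offers, so all of them are processed next. At that point all positive-level neighbors of each $v_b$ have been processed. The best offer to $v_b$ has level

$$(n-k)q+\max\{Z'_{ak}:Y'_{ba}=1\}\tag{7}$$

and never increases afterwards. If row $b$ is empty, $v_b$ never receives an offer of positive level.

For $b\le n$ with a nonempty row, (7) equals $(n-k)q+2P_{bk}$. For $b=n+t$, it equals $(n-k)q+2t-1$. Thus, in every valid ordering, exactly $P_{bk}$ of the samples $v_{n+1},\dots,v_{2n}$ come after $v_b$. This also holds for an empty row. One scan of the ordering recovers column $k$ of the product.

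*The trees.* An edge at $v_b$ of positive mutual level must come from some $u_a$ with $Y'_{ba}=1$, and its level is $\lambda_{ak}$. The path $o,u_a,v_b$ attains this level. So $\beta_\varepsilon(o,v_b)$ has level (7), or level $0$ for an empty row. One traversal of a maximum spanning tree gives all these values. ∎

**Proof of Theorem 4.2.** One direction is Theorem 3.1. For the other, take $n\times n$ matrices $\mathbf Y,\mathbf Z$. After replacing entries by their joint ranks and rescaling, assume that all entries lie in $(1,2)$.

Use samples $o,u_1,\dots,u_n,v_1,\dots,v_n$. Give $ou_a$ weight $2$, give $u_av_b$ weight $Y_{ba}$, and give every other pair weight $1$. For $k\le n$, prescribe $c_k(u_a)=Z_{ak}$ and $c_k(o)=c_k(v_b)=2$.

The last edge of any path from $o$ to $v_b$ has mutual weight either $1$ or $\min(Y_{ba},Z_{ak})$ for some $a$. The path $o,u_a,v_b$ attains the latter value. Hence

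$$\beta_k(o,v_b)=\max_a\min(Y_{ba},Z_{ak}),$$

and the trees give the whole max-min product in $O(n^2)$ further time. ∎
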